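# Feasible Learnability of Local Grammars with Boundedly Many Runs of High Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Abe proved that k-local ranked node rewriting grammars of rank at most j are polynomially learnable, for fixed j and k. We extend his theorem to grammars with no bound on rank or copying. We keep a bound on the number of distinct rules in a derivation and on their branching. Rules of high rank or heavy copying must be confined to boundedly many *runs*, each of which is a single rewriting or arbitrarily many repetitions of one short, non-copying, order-preserving loop. Under these conditions, polynomial-time learning from positive and negative examples is possible for every distribution, with a sample size independent of sentence length. The same class has a polynomial on-line mistake bound, which grows linearly with the number of false labels. The hypotheses can be evaluated in polynomial time but need not be grammars.

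For unions of node rewriting grammars with a fixed rule scheme, we also give a converse. An explicit condition on the cycles of the scheme guarantees learnability, and whenever it fails, learning is at least as hard as learning DNF.

## 1 Introduction

An account of language acquisition must explain how a modest number of sentences can determine a language well enough for a learner to use it. The usual answer is that the possible grammars are constrained in advance. Complexity theory lets us ask which constraints are needed for the learner's task to be feasible.

Abe [1, 2] showed that two constraints together suffice for ranked node rewriting grammars (RNRGs), a family that includes context free and tree adjoining grammars. The first, k-locality, bounds the number of kinds of rewriting in a derivation. The second bounds the rank of all nonterminals by j, and hence the number of places in a sentence that can grow together. Each j has its own learner and its own polynomial.

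In this paper we examine how much of the second constraint is needed. We define *(j,k)-tame* grammars, in which rank and copying are unrestricted inside at most k runs of a derivation. For a fixed alphabet we prove the following.

1. For fixed j and k, the (j,k)-tame languages are polynomially learnable in Abe's sense (Theorem 5.1). His theorem is the case without runs or copying. Already the (0,3)-tame languages are contained in no level of his rank hierarchy.
2. They are also learnable on-line, with a mistake bound polynomial in the size of the grammar, linear in the number of false labels, and independent of sentence length (Theorem 5.2). This strengthens the conclusion for Abe's own classes as well.
3. For each fixed scheme of RNRG rules, with the ranks of chosen nonterminals left free, either these theorems apply to unions of its instances, or learning such unions is at least as hard as learning DNF (Theorem 6.1). Here the alphabet has at least two letters.

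The closest later results known to us are these. Miyano, Shinohara and Shinohara [14] learn hereditary elementary formal systems. These may copy, but the numbers of clauses, body atoms, arguments and variable occurrences in a head are all bounded. Kearns and Pitt [11] learn patterns with boundedly many variables and arbitrarily many occurrences, provided that the substitutions follow a product distribution. In our terms a pattern is one copying rule whose variables range over all strings. Goldman and Kwek [8] use Winnow to learn unions of a constant number of patterns that have one variable or fixed-length substitutions.

We retain Abe's plan of decomposing the grammar, listing candidate parts, filtering them by the negative examples, and covering the positive ones. His listing step is no longer available, because exponentially many rules of unbounded rank can fit one sentence. Nor can we treat each possible length separately, because the sample size must not depend on length. Our main step is to sort the uses of a rule into polynomially many types, within each of which a constant number of uses determines the output for all the others. The proof builds on the polynomial encoding of word equations due to Saarela [15] and developed by Holub and Žemlička [9].

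## 2 Polynomial Learnability

### 2.1 Criteria of Learning

Fix a finite alphabet Σ, and write λ for the empty word. The *size* of a grammar is the number of symbols needed to write it out. Relative to a class of grammars, size(L) is the least size of a grammar for L. Hypotheses are descriptions of languages for which membership is decidable in time polynomial in the description and the string. As in [1], they need not belong to the class being learned.

Our first criterion is Valiant's [17], in the form used by Abe.

**Definition 2.1** A class is *polynomially learnable* if there are a polynomial p and an algorithm, running in time polynomial in the total length of its sample, with the following property. For every L in the class, every distribution on Σ\*, and all ε, δ > 0, given at least p(size(L), 1/ε, 1/δ) independent examples labeled by L, the algorithm outputs with probability at least 1 − δ a hypothesis of error at most ε.

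Our second criterion is Littlestone's [12]. An *on-line learner* receives an arbitrary sequence of strings and predicts the label of each before seeing it. A *mistake* is a prediction that differs from the label. A label is *false* if it disagrees with the target language.

### 2.2 Occam Algorithms

We use two standard facts.

**Fact 2.1 (Blumer et al. [5])** The probability that some hypothesis of at most s bits has error greater than ε and is consistent with m independent examples is at most $2^{s+1}e^{-\varepsilon m}$.

**Fact 2.2 (Chvátal [6])** Given weighted sets that cover a set of at most m points, the greedy algorithm finds in polynomial time a cover whose weight is at most 1 + ln m times the minimum.

## 3 Ranked Node Rewriting Grammars and Copying

Since only string languages concern us, we write grammars as clauses on tuples of strings.

**Definition 3.1 (Grammars)** A *grammar* has finitely many nonterminals, each with a rank, a start symbol S of rank 0, and finitely many rules

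$$A(\pi_0,\dots,\pi_r)\leftarrow B_1(\mathbf x_1),\dots,B_p(\mathbf x_p).$$

Here r = rank(A), p ≥ 0, and $\mathbf x_i$ is a tuple of rank($B_i$) + 1 variables, all these variables being distinct. Each $\pi_i$ is a word over Σ and the variables. Every variable occurs at least once in the head.

A *derivation* from A is a finite tree of rules whose root has head A, and in which the i-th child of a rule has head $B_i$. Its value is the tuple computed from the leaves upward by substitution. L(G) is the set of values of derivations from S.

These are the non-deleting parallel multiple context free grammars of Seki et al. [16]. Every string computed in a derivation of w is a factor of w.

**Definition 3.2 (RNRGs)** A grammar is an *RNRG* if, for each rule, the word $\pi_0\sharp\cdots\sharp\pi_r$ satisfies three conditions:

1. Each variable occurs exactly once.
2. The variables of each $\mathbf x_i$ occur in their given order.
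3. There is no subsequence x y x′ y′ with x, x′ from one tuple and y, y′ from another.

This is the standard string form of Abe's definition (compare [10]). A tree with r open edges has a yield in r + 1 pieces. To translate a rule, read an open edge as ♯ and a terminal interior node as concatenation. Read a nonterminal node whose subtrees give $\gamma_1,\dots,\gamma_r$ as $x_0\gamma_1x_1\cdots\gamma_rx_r$. The resulting words are exactly those of Definition 3.2. Initial trees become rules for a new start symbol. The translation preserves languages and derivation trees, and changes size at most polynomially.

**Example 3.1** For any words $u_i,v_i$, the language $\{u_0v_1^tu_1\cdots v_r^tu_r : t\ge0\}$ is generated by the RNRG

$$\begin{aligned}
S(u_0x_1u_1\cdots x_ru_r)&\leftarrow A(x_1,\dots,x_r),\\
A(v_1x_1,\dots,v_rx_r)&\leftarrow A(x_1,\dots,x_r),\\
A(\lambda,\dots,\lambda)&\leftarrow .
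\end{aligned}$$

For r > 2(j+1), the special case $\{(a^tb)^r:t\ge0\}$ has no RNRG of rank at most j. Indeed, a finite transducer maps it to $\{a_1^t\cdots a_{2j+3}^t : t\ge 0\}$. Multiple context free languages of dimension j + 1 are closed under such transductions and do not include this language [16].

## 4 Tame Grammars

Fix j ≥ 0 and k ≥ 1. Through Section 5, constants in O(·) depend only on j, k and Σ, and the grammar size n is at least 2.

A rule is *narrow* if all its nonterminals have rank at most j and no variable occurs more than k times in its head.

A *context* is a nonempty derivation with one subtree missing. It computes a map from the value of that subtree to the value of the root, given by a tuple of words in terminals and variables. A context is a *loop* if its root and its missing subtree have the same nonterminal, and this tuple contains each variable exactly once and in the original order. In an RNRG, every context from a nonterminal to itself is a loop.

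**Definition 4.1** A *run* in a derivation is either a single node, or the nodes of one or more consecutive copies of a loop that has at most k nodes.

**Definition 4.2** A derivation is *(j,k)-tame* if

1. it uses at most k distinct rules, each with at most k body nonterminals, and
2. all its nodes with non-narrow rules are covered by at most k pairwise disjoint runs.

A grammar is (j,k)-tame if each of its sentences has such a derivation. A language is (j,k)-tame if it has such a grammar.

**Example 4.1** Abe calls an RNRG k-local if every derivation has at most k kinds of edges, where a kind consists of the two rules and the place of rewriting. Such a derivation has at most k + 1 distinct rules, and each node has at most k children. Thus a k-local RNRG of rank at most j is (j, k+1)-tame, with no runs.

**Example 4.2** The grammars of Example 3.1 are (0,3)-tame for every r.

**Example 4.3** Take a product, of any length, of letters, variables $y_1,\dots,y_d$, and powers $v^{t_i}$ with arbitrary terminal words v and exponents among $t_1,\dots,t_c$. Let the exponents range over ℕ, and let each variable range over a k-local language of rank at most j. Every finite union of such languages is (j,k′)-tame, where k′ depends only on k, c and d. To see this, use one loop for each exponent, as in Example 3.1, and one rule to assemble the product.

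Products of this kind give a normal form for tame grammars.

**Definition 4.3 (Templates)** A *template* with d variables and c counters is a sequence of *tokens*. A token is a letter of Σ ∪ {♯}, a variable $y_i$, or a power $v^{t_i}$, where v is a nonempty word over Σ ∪ {♯}. An *argument* α assigns words in Σ\* to the variables and positive integers to the counters. The value of a template π at α is written π(α).

Put D = 1 + d + c, index coordinates from 0, and let

$$\ell(\alpha)=(1,|y_1|,\dots,|y_d|,t_1,\dots,t_c).$$

In terms of the unit vectors $e_i$, the *weight* ω of a letter is $e_0$, that of $y_i$ is $e_i$, and that of $v^{t_i}$ is $|v|e_{d+i}$. Weights add along a template, so that $|\pi(\alpha)|=\omega(\pi)\cdot\ell(\alpha)$. The *size* of π is the sum of the coordinates of ω(π).

A *template rule* has a template as its head, with ♯ separating the components. It may be applied with any positive values of its counters. It is *valid* for G if it always takes tuples derivable in G from its body nonterminals to a tuple derivable in G from its head nonterminal.

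**Lemma 4.1** Let f be the map of a loop on tuples with at most n components. There are terminal words $u_i,v_i$ such that, for all t ≥ 0 and all i,

$$f^{n+t}(\mathbf x)_i=u_i^t\,f^n(\mathbf x)_i\,v_i^t .$$

Their total length is the number of terminal occurrences in f.

*Proof.* Let φ(i) be the component of f that contains $x_i$. The map φ is nondecreasing, so its only cycles are fixed points. Call i *transient* if φ(i) ≠ i. Every variable in component i, other than $x_i$ itself, has a transient index.

Let i be transient, and let p ≤ n be the number of elements in a longest φ-chain ending at i. By induction on p, the component $f^t(\mathbf x)_i$ is the same terminal word for all t ≥ p and all $\mathbf x$.

If i is fixed, component i of f has the form $Ux_iV$, where U and V contain only terminals and variables of transient index. Hence there are terminal words $u_i,v_i$ with $f^{t+1}(\mathbf x)_i=u_if^t(\mathbf x)_iv_i$ for all t ≥ n. For transient i take $u_i=v_i=\lambda$. The last assertion holds because each application of f increases total length by its number of terminal occurrences. □

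**Lemma 4.2 (Normal Form)** Let G be (j,k)-tame of size n, and put $N=(3n^{k+1})^k+j$. There is a set R of $n^{O(1)}$ template rules, valid for G, such that:

1. Each rule in R has a template of size at most N, at most k counters, and at most k² body nonterminals. All its nonterminals have rank at most j.
2. Each w ∈ L(G) has a derivation with at most k applications of rules in R. Its other nodes carry at most k distinct narrow rules of G, each with at most k body nonterminals.
3. In that derivation all strings are factors of w, and all counters are at most |w|.

*Proof.* Take a tame derivation of w and its runs. Call each connected component of the union of the runs a *block*. There are at most k blocks. A run has at most k children outside itself, so a block has at most k². All nodes outside the blocks are narrow and S has rank 0. Therefore the nonterminals on the boundary of a block have rank at most j.

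The *shape* of a block records how its runs are attached to one another and the rule or loop of each run. For a loop it also records the number of copies if this is at most n, and the mark "long" otherwise. There are $n^{O(1)}$ shapes.

The map of a loop with at most k nodes has total length at most $n^k$. Write the number of copies in a long run as n + t, with a new counter t ≥ 1. By Lemma 4.1, the map of every run is a tuple of templates of total size at most $n+n^{k+1}+n^k\le3n^{k+1}$.

Substitute these tuples into one another according to the shape, and separate the resulting components by ♯. Bases of powers contain no variables, so the result is a template, and its size is at most N. Discard any counter that does not occur in it.

This gives one template rule for each shape. It is valid, because each choice of positive counters describes a piece of a derivation of G. Replacing every block by its rule proves 1 and 2. The strings computed are still factors of w. Every remaining counter is the exponent of a nonempty word within one of them, which proves 3. □

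## 5 Tame Languages Are Learnable

**Theorem 5.1** For each fixed j, k and Σ, the (j,k)-tame languages are polynomially learnable.

**Theorem 5.2** For each fixed j, k and Σ, there is an on-line learner with the following guarantee. If the target has a (j,k)-tame grammar of size n and at most η labels are false, it makes at most $(\eta+1)\,n^{O(1)}$ mistakes. It is given neither n nor η, and each round takes time polynomial in the total length of the input so far.

Both theorems follow from the covering lemma of Section 5.3. Throughout, d ≤ k²(j+1) and c ≤ k, so D is bounded.

### 5.1 Types of Arguments

Fix d, c and N ≥ 1, and put $J=2(d+1)N^2$. The *type* of an argument α is

$$\{a\in\mathbb Z^D:\ \|a\|_\infty\le J,\ \ a\cdot\ell(\alpha)=0\}.$$

**Lemma 5.1**

1. There are at most $(2J+1)^{D^2}$ types.
2. Let $\alpha_1,\dots,\alpha_q$ have the same type. Suppose that for each i there are templates $\pi_i,\pi_i'$ of size at most N that agree at $\alpha_1,\dots,\alpha_{i-1}$ and differ at $\alpha_i$. Then q ≤ d + 1.

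*Proof.* A type consists of all integer points of the cube $[-J,J]^D$ that lie in its linear span. That span is generated by D points of the type, with repetitions allowed. This proves 1.

For 2 we encode words by polynomials, following Saarela [15]. Identify the letters with distinct positive integers. For $w=w_0\cdots w_{m-1}$ put $P_w(z)=\sum_i w_iz^i$. The map $w\mapsto P_w$ is injective, and

$$P_{uv}=P_u+z^{|u|}P_v,\qquad P_{v^t}=P_v\,\frac{z^{|v|t}-1}{z^{|v|}-1}\quad(v\ne\lambda).$$

Let $\Delta(z)=\prod_{h=1}^N(z^h-1)$, and take indeterminates $Z=(Z_0,\dots,Z_{D-1})$. To a template π of size at most N we attach a row $F_\pi$ of d + 1 polynomials, indexed from 0. It is a sum over the tokens of π. A token preceded by a prefix of weight a contributes as follows:

- A letter b contributes $\Delta(Z_0)Z^a\,b$ to entry 0.
- A variable $y_i$ contributes $\Delta(Z_0)Z^a$ to entry i.
- A power $v^{t_i}$ contributes $\dfrac{\Delta(Z_0)}{Z_0^{|v|}-1}\,Z^aP_v(Z_0)\,\bigl(Z_{d+i}^{|v|}-1\bigr)$ to entry 0.

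Since |v| ≤ N, all entries are polynomials. Their degree in each indeterminate is at most 2N².

Write F[α] for the result of substituting $z^{\ell(\alpha)_i}$ for each $Z_i$ in F. The identities above give

$$\Delta(z)\,P_{\pi(\alpha)}(z)=F_\pi[\alpha]\cdot\mathbf p(\alpha),\qquad \mathbf p(\alpha)=(1,P_{y_1},\dots,P_{y_d}).\tag{1}$$

Consider the matrix with rows $R_i=F_{\pi_i}-F_{\pi_i'}$. It has d + 1 columns, so each minor has degree at most J in each indeterminate. Two monomials $Z^a,Z^{a'}$ of a minor become the same power of z exactly when a − a′ belongs to the type of α. Whether a minor vanishes after substitution therefore depends only on that type. Consequently, every set of rows has the same rank over ℚ(z) under each of the substitutions $\alpha_1,\dots,\alpha_q$.

By (1), the vector $\mathbf p(\alpha_i)$ is annihilated by $R_h[\alpha_i]$ for all h > i, but not by $R_i[\alpha_i]$. So under $\alpha_i$, the rank of $R_i,\dots,R_q$ exceeds that of $R_{i+1},\dots,R_q$ by one. The same then holds under $\alpha_1$, for every i. Thus $R_1[\alpha_1],\dots,R_q[\alpha_1]$ are linearly independent, and q ≤ d + 1. □

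### 5.2 Forced Values

An *observation* is a pair (α, β) of an argument and a word over Σ ∪ {♯}. For a nonempty list E of observations, let $V_N(E)$ be the set of templates π of size at most N with π(α) = β for every (α, β) in E.

We say that E *forces* (α, β) if $V_N(E)$ is nonempty and all its members have value β at α. This is prediction by unanimity in a version space [13]. We represent $V_N(E)$ by a graph that extends Angluin's pattern automata [3]. Counters are written in unary when running time is measured.

**Lemma 5.2** In time polynomial in N and the length of E, one can construct a graph $\Gamma_N(E)$ whose description has $(N+1)^{O(1)}$ bits, however long E is. Given only this graph and (α, β), one can decide in polynomial time whether E forces (α, β).

*Proof.* The vertices are the vectors $a\in\mathbb N^D$ with coordinate sum at most N. Say that a token g *fits* (α, β) at a if g(α) occurs in β immediately after the first a · ℓ(α) letters. Say that a *ends* (α, β) if a · ℓ(α) = |β|.

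Draw an edge labeled g from the vertex a to the vertex a + ω(g) if g fits every observation of E at a. Declare a final if it ends every observation of E.

Counters are positive, so the base of a power that fits the first observation at a is determined by its length. Each vertex therefore has O(N) possible outgoing edges, with labels of O(N) bits. This gives the bounds on time and size.

The paths from 0 to final vertices spell exactly the members of $V_N(E)$. Delete all vertices and edges that lie on no such path, and call the result $\Gamma_N(E)$.

We claim that E forces (α, β) if and only if this graph is nonempty, every edge label fits (α, β) at its source, and every final vertex ends (α, β). Every path from 0 to a spells a template of weight a. The conditions are thus necessary, since each remaining edge and final vertex lies on a complete path. They are sufficient, since along any complete path the values of the tokens then fill β from beginning to end. □

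### 5.3 Modules and the Covering Lemma

A *forcing rule* consists of a head nonterminal A, at most k² body nonterminals, a number c ≤ k, and a graph as in Lemma 5.2. Suppose that the body nonterminals derive tuples whose entries, in order, form $\mathbf y$. The rule lets A derive a tuple $(w_0,\dots,w_r)$ of words over Σ, where r = rank(A), if the graph forces $((\mathbf y,\mathbf t),\,w_0\sharp\cdots\sharp w_r)$ for some positive counters $\mathbf t$.

**Definition 5.1** A *module* H has a start symbol, at most k narrow rules with at most k body nonterminals each, and at most k forcing rules. Its nonterminals have rank at most j. Nonterminals and variables are named from a fixed, sufficiently large finite stock. H *accepts* w if its start symbol derives w using only factors of w and counters at most |w|. The set of accepted words is L(H).

Acceptance is decidable in polynomial time. There are polynomially many pairs of a nonterminal and a tuple of factors of w, and polynomially many possible rule applications among them. Each application is checked directly or by Lemma 5.2, and the derivable pairs are found by iteration.

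Fix a plain prefix-free binary encoding of modules, and let |H| be the length of the code of H.

For a finite set Q of strings, let Cand(Q, N) be the set of modules satisfying two conditions:

- Every maximal terminal string in a narrow rule is a factor of a word of Q.
- Every graph is $\Gamma_N(E)$ for a list E of at most d + 1 observations, where d is the number of variables of its rule. In E, all argument words and all ♯-separated parts of outputs are factors of words of Q. No counter exceeds the greatest length of a word of Q.

A narrow rule of a module has boundedly many variable occurrences, and hence boundedly many maximal terminal strings. A member of Cand(Q, N) is thus specified by boundedly many factors, boundedly many counter values, and a bounded amount of further information. So Cand(Q, N) can be listed in time polynomial in N and the total length of Q. It can only grow when Q grows.

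**Lemma 5.3 (Covering)** Let G be (j,k)-tame of size n, and let N be as in Lemma 4.2. There is $M=n^{O(1)}$ with the following property. For every sequence $w_1,\dots,w_m$ in L(G), there are a set I of at most M indices and modules $H_i\in\mathrm{Cand}(\{w_1,\dots,w_i\},N)$, for i ∈ I, such that:

1. $|H_i|\le M$ and $L(H_i)\subseteq L(G)$.
2. Every $w_h$ is accepted by some $H_i$ with i ∈ I and i ≤ h.

*Proof.* Fix for each $w_h$ a derivation as in Lemma 4.2. Its *signature* consists of its set of narrow rules and of the list of its applications of template rules. Each application is recorded by the rule and the type of its argument. By Lemmas 4.2 and 5.1, there are $n^{O(1)}$ signatures.

For each signature and each position in its list, keep a list E of observations, initially empty. Process the sentences in order. On reaching $w_h$, consider each position of its signature, with template π and actual argument α. Append (α, π(α)) to the corresponding E, unless E is nonempty and already forces this pair.

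Put h in I if $w_h$ is the first sentence with its signature, or if something was appended. In that case let $H_h$ consist of the narrow rules of the signature and one forcing rule for each position. This rule has the nonterminals of the template rule and the current graph $\Gamma_N(E)$. Rename the nonterminals injectively into the fixed stock.

*Number of modules.* The true template π always belongs to $V_N(E)$. When a pair is appended to a nonempty E, some member of $V_N(E)$ therefore agrees with π at all earlier arguments and differs from it at the new one. At the first argument, the empty template and a one-letter template differ. All arguments in E have the same type, so Lemma 5.1 gives |E| ≤ d + 1. Each signature thus contributes O(1) indices to I.

*Form and size.* The bound on |E| and Lemma 4.2 show that $H_h\in\mathrm{Cand}(\{w_1,\dots,w_h\},N)$. Its narrow rules take O(n) bits, and its graphs take $N^{O(1)}$ bits.

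*Soundness.* Since π ∈ $V_N(E)$, every value forced by E is the value of π. Each application of a forcing rule is therefore an application of a valid template rule. Induction on derivations gives $L(H_h)\subseteq L(G)$.

*Coverage.* After $w_h$ has been processed, each list of its signature forces the corresponding pair in its derivation. Hence the most recent module of that signature accepts $w_h$. □

### 5.4 The Learners

*Proof of Theorem 5.1.* Given m examples, let Q be the set of positive ones. The learner follows the outline of Abe's algorithm.

1. List Cand(Q, N′) for all 1 ≤ N′ ≤ m.
2. Discard every module that accepts a negative example.
3. Give each remaining module H the weight |H|, and cover Q greedily.
4. Output the union of the chosen modules, or the empty language if there is no cover.

This takes time polynomial in the total length of the sample.

Let n = size(L), and suppose m ≥ N. The modules of Lemma 5.3 for the positive examples are listed in step 1 and survive step 2. They cover Q with total weight at most M². By Fact 2.2, the output is consistent with the sample and has at most M²(1 + ln m) bits. By Fact 2.1, its error is at most ε with probability at least 1 − δ whenever

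$$\varepsilon m\ \ge\ \bigl(M^2(1+\ln m)+1\bigr)\ln2+\ln(1/\delta).$$

Both conditions on m hold for all m above a fixed polynomial in n, 1/ε and 1/δ. □

*Proof of Theorem 5.2.* We run Winnow [12] on a growing pool of modules, in the spirit of Blum's infinite attribute model [4]. The learner keeps a list Q and a pool of weighted modules, both initially empty. On a string w it predicts 1 exactly when the modules accepting w have total weight at least 1.

- After a mistaken prediction of 1, it halves the weights of the modules that accept w.
- After a mistaken prediction of 0, it doubles those weights. It then appends w to Q, keeping repetitions. Every module H in $\bigcup_{1\le N'\le|Q|}\mathrm{Cand}(Q,N')$ that is not yet in the pool enters with weight $2^{-|H|}$.

Each round takes polynomial time.

Let $m_0$ and $m_1$ count the mistaken predictions of 0 and 1 up to any given round. By Kraft's inequality, all initial weights together sum to at most 1. A doubling step adds less than 1 to the total weight, and a halving step removes at least 1/2. Hence $m_1\le2(m_0+1)$.

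Among the mistaken predictions of 0, set aside the first N and those with false labels. The others concern a sequence $w_1,\dots,w_m$ in the target language. Apply Lemma 5.3 to it. Each $H_i$ is in the pool by the end of the round of $w_i$. So for every h ∉ I, the round of $w_h$ doubles the weight of some $H_i$.

Since $H_i$ accepts only sentences of the target, its weight is halved at most η times. That weight starts at $2^{-M}$ or more, and is doubled only while it is below 1. It is therefore doubled at most M + η times. It follows that

$$m_0\le N+\eta+M+M(M+\eta),$$

which proves the theorem. □

## 6 Where the Rank Bound Can Be Dropped

Abe's normal form writes a local grammar as a union of grammars with boundedly many rules. We now fix the pattern of these rules and ask which nonterminals may have unbounded rank.

**Definition 6.1** A *scheme* K is a finite list of rule skeletons $\rho: A\leftarrow B_1,\dots,B_p$, each of which occurs in some derivation from S. Each nonterminal either has a prescribed rank or is *free*, and S has prescribed rank 0. An *instance* of K is an RNRG obtained by choosing ranks for the free nonterminals and heads for the rules. Let 𝓛(K) be the class of finite unions of languages of instances, with size measured by the total size of the instances.

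Form a directed multigraph on the free nonterminals. It has an edge (ρ, i) from A to $B_i$ whenever $\rho: A\leftarrow B_1,\dots,B_p$ is a skeleton and both A and $B_i$ are free. Let C be a simple cycle of this graph.

- An *exit* of C is a rule whose head lies on C but which belongs to no edge of C.
- A *side nonterminal* of C is a $B_h$ with h ≠ i in the rule of an edge (ρ, i) of C.

**Theorem 6.1** Fix a scheme K and an alphabet with at least two letters. Consider the following conditions on a simple cycle C.

(a) The number of nodes labeled by exits of C is bounded over all derivations from S.

(b) Every side nonterminal of C has exactly one derivation.

If all simple cycles satisfy (a) and (b), then 𝓛(K) is learnable as in Theorems 5.1 and 5.2. Otherwise, polynomial learnability of 𝓛(K) implies that DNF formulas are PAC learnable in polynomial time by polynomially evaluable hypotheses.

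Daniely and Shalev-Shwartz [7] rule out the latter under an assumption on the hardness of refuting random satisfiability instances.

*Proof.* Given a derivation and a simple cycle C, take the nodes whose heads lie on C. Link each node labeled ρ to its i-th child when (ρ, i) is an edge of C. The resulting maximal paths are the *segments* of C. Each ends in an exit and contains no other exit.

**Learnability.** Suppose that (a) and (b) always hold. In this part, "bounded" means bounded in terms of K.

Distinct simple cycles C and C′ share no vertex. Otherwise C′ has an edge (ρ, i) that leaves a vertex of C and is not on C. If ρ is an exit of C, then repeating C′ violates (a). If it is not, that edge leads to a side nonterminal of C with infinitely many derivations, which violates (b).

In a derivation from S, mark all segments of all simple cycles, together with the subderivations at their side nonterminals. By (b), these subderivations have bounded size and contain no nonterminal of a cycle. A segment with its side subderivations consists of copies of one loop and boundedly many further nodes. By (a), the marked nodes are therefore covered by boundedly many disjoint runs, with loops of bounded size.

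Group the unmarked nodes into *clusters*, joining an unmarked parent and child when the child's head is free. No free nonterminal repeats along a path in a cluster, since it would then lie on a cycle. So clusters have bounded size. Only boundedly many clusters are adjacent to marked nodes, and we make each of their nodes a run.

Every other cluster has only nonterminals of prescribed rank on its boundary. Composing its rules gives a non-copying rule of bounded rank with a bounded body. Add all such composite rules to the instance. There are boundedly many, and the language does not change. Every sentence now has a (j,k)-tame derivation, for j and k depending only on K.

Finally, form a union of instances with disjoint nonterminals and a new start symbol. This adds one narrow rule to each derivation. The total size has grown at most polynomially, so Theorems 5.1 and 5.2 apply.

**Hardness.** It suffices to treat monotone DNF, since negated variables can be replaced by new ones. Let there be s ≥ 2 variables. Identify a term with its set T ⊆ {1, …, s} of variables, and an assignment with its set X of false variables. We construct instances $G_T$ of size polynomial in s, and words $w_X$ computable in polynomial time, such that

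$$w_X\in L(G_T)\iff T\cap X=\emptyset.\tag{2}$$

A formula is then true at X exactly when $w_X$ lies in the union of the $L(G_T)$ over its terms. A learner for 𝓛(K), run on the translated examples, thus learns the formula.

Let C violate (a) or (b). We designate one of its rules as the *shift*. Give each nonterminal of C a rank r ≥ 2, specified below, and call its components 1, …, r *cells*. Give the other free nonterminals rank 0. We also specify below a word $W_T(x_1,\dots,x_r)$ containing each of these variables once, in order.

For a body nonterminal outside C, its *output* is the concatenation of its variables. For one on C, with variables $x_0,\dots,x_r$, its output is $x_0W_T(x_1,\dots,x_r)$. Choose the heads as follows. In a rule of C, the variables $x_0,\dots,x_r$ belong to the linked child.

| Rule | Head |
|---|---|
| head outside C | $(f,\lambda,\dots,\lambda)$ |
| exit of C | $(f,e,\lambda,\dots,\lambda)$ |
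| rule of C other than the shift | $(fx_0,x_1,\dots,x_r)$ |
| the shift | $(fx_0,g,x_1,\dots,x_{r-2},x_{r-1}x_r)$ |

Here e is a terminal word, and g is either empty or the output of one side child. The word f concatenates the outputs of all body occurrences not otherwise used. All these rules satisfy Definition 3.2.

In each case below we define a derivation $\tau_X$ of K, and let $w_X$ be its value in $G_\emptyset$.

*Case 1: (a) fails.* Some context from a nonterminal to itself contains an exit. Otherwise, deleting such contexts would reduce every derivation to bounded size without changing its number of exits. Repeating this context gives a derivation τ from S of size O(s) with at least s segments.

Take any rule of C as the shift. At each vertex of C, fix a context that goes once around C. Let μ = O(s) bound the sizes of τ and of these contexts. Put r = μ + s + 1, e = a and g = λ.

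The terminals of $W_T$ are s letters b. Place $x_1,\dots,x_{\mu+1}$ before all of them. For 1 ≤ i ≤ s, place $x_{\mu+1+i}$ after exactly max({0, …, i} ∖ T) of them.

At the top of a segment with h shifts, cell min(h + 1, r) contains a and all other cells are empty. Put $p_i=b^iab^{s-i}$. By induction on derivations, every sentence of $G_T$ is a product of words $p_i$ with i ∉ T, one for each segment.

Number s of the segments of τ. To obtain $\tau_X$, insert copies of a fixed context into the i-th segment until it has μ + i shifts, for each i ∈ X. Every other segment, including any newly created one, has at most μ shifts and contributes $p_0$. The size of $\tau_X$ is O(s²).

If T ∩ X = ∅, then $\tau_X$ has the same value in $G_T$ as in $G_\emptyset$. If i ∈ T ∩ X, then the factorization of $w_X$ into words of length s + 1 contains $p_i$, so $w_X\notin L(G_T)$. This proves (2).

*Case 2: (a) holds and (b) fails.* Let B be a side nonterminal with at least two derivations, and let the shift be a rule of C in which B is a side child. No derivation from a side nonterminal contains a nonterminal of C, since repeating C would then violate (a).

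For each nonterminal, choose the root rule of a derivation of least height. These choices give a derivation $\sigma_0$ from B that uses at most one rule for each nonterminal. Let $\sigma_1$ be a different derivation from B. It must use a rule ρ\* that is absent from $\sigma_0$. Append a letter a to the word f in the head of ρ\*. Then $\sigma_0$ outputs λ, and $\sigma_1$ outputs a nonempty power of a.

Put r = s and e = λ, and let g be the output of the chosen occurrence of B. Let $W_T$ be the product, over i = 1, …, s, of $bx_ib$ when i ∉ T and $bbx_i$ when i ∈ T.

All cells contain powers of a. Every sentence of $G_T$ is therefore a product of letters a and values of $W_T$ at powers of a. In particular, when i ∈ T, no a in such a sentence is preceded by a number of b's congruent to 2i − 1 modulo 2s.

Fix a derivation from S of size O(s) with a segment containing at least s shifts. To obtain $\tau_X$, attach $\sigma_1$ at the chosen side child of the i-th shift from the top of this segment, for each i ∈ X. Attach $\sigma_0$ at that child of every other shift in the derivation. At the top of this segment, cell i is nonempty exactly when i ∈ X. In all other segments the cells are empty.

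If T ∩ X = ∅, then $\tau_X$ again has the same value in $G_T$ as in $G_\emptyset$. If i ∈ T ∩ X, then $w_X$ has an a in a position excluded above. This proves (2) and the theorem. □

## 7 Discussion: Implications for Language Acquisition

A bound on rank limits how many parts of a sentence can depend on one another. Our results show that feasible learning does not need this limit as such. Arbitrarily many parts may grow in step, and a phrase may be repeated arbitrarily often, provided that this happens in boundedly many runs of an otherwise narrow, local derivation.

For RNRG schemes, Theorem 6.1 identifies the two sources of difficulty: a cycle of unbounded rank that can be left unboundedly often, and one that admits a choice on each turn. Thus an argument from learnability constrains how constructions of high rank recur, but does not exclude them.

These conclusions concern learning in principle. Our learners use negative examples, and their polynomials have high degree. Their hypotheses recognize sentences without necessarily recovering the structure that the target grammar assigns to them.

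The converse is proved only for grammars without copying. We do not know whether, at bounded rank, rules with unbounded copying may be applied unboundedly often without loss of learnability. Our method would need a version of Lemma 5.1 for arguments of different types. This is closely related to the problem of bounding chains and independent systems of word equations [9, 15].

## 8 Conclusions

We have replaced the global rank bound in Abe's theorem by a bound on the number of runs in which high rank or heavy copying occurs. The resulting classes are learnable in polynomial time under every distribution, from a number of examples independent of sentence length. They are also learnable on-line in the presence of false labels. For unions of instances of a fixed RNRG scheme over at least two letters, these results cover every polynomially learnable case, unless DNF is learnable in polynomial time.
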